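# Worst-Case Hardness of List-Decodable Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ivkov and Kothari showed that a covariance matrix can be list-decoded in time $d^{\mathrm{poly}(1/\alpha)}$ when only an $\alpha$ fraction of the data are inliers, provided the inliers have sum-of-squares certificates of anti-concentration and hypercontractivity. We show that, under the randomized Exponential Time Hypothesis, the exponent must be polynomial in $1/\alpha$ for every algorithm.

For each fixed, sufficiently small $\alpha$, the problem requires time $d^{\Omega(\alpha^{-2}/\log^4(1/\alpha))}$. This holds even if every $\mathrm{poly}(1/\alpha)$ coordinates of an inlier are *exactly* jointly Gaussian, so that the inliers have all the Gaussian certificates up to that order. The bound applies to any fixed approximation factor and to independent outliers, with no separate limit on the sample or list size. It extends to noiseless list-decodable subspace recovery, and to noiseless list-decodable regression with unknown covariate covariance. When $\alpha$ may decrease with $d$, we also prove a bound with a smaller polynomial exponent for inliers that are certifiably hypercontractive at *every* order. Our inliers are not fully Gaussian.

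The proof turns a formula into a lattice with one very sparse vector and no other moderately sparse direction. It then uses this lattice to sample from a hyperplane that the reduction does not know.

## 1 Introduction

How much time does it take to estimate a covariance matrix when most of the data are outliers? Once the inliers satisfy the analytic conditions that our algorithms ask for, is any worst-case hardness left in the problem?

In list-decodable learning, an $\alpha$ fraction of the input comes from an unknown distribution $D$. The algorithm returns several estimates, one of which must be good. Ivkov and Kothari [IK22] solved this problem for covariances. Their algorithm approximates the covariance $\Sigma_*$ of $D$ within a factor $\mathrm{poly}(1/\alpha)$ in every direction, even when $\Sigma_*$ is singular, and so gives exact algorithms for list-decodable regression and subspace recovery. It uses two properties of $D$: certifiable anti-concentration, and certifiable hypercontractivity of quadratic polynomials. It runs in time $d^{\mathrm{poly}(1/\alpha)}$.

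**Is the exponent necessary?** The evidence offered in [IK22] consists of statistical query (SQ) lower bounds [DKS17, DKPPS21]. For exact problems such evidence is fragile. Lattice basis reduction solves noiseless problems that are SQ-hard [DK22, ZSWB22], and the related low-degree method makes a wrong prediction for a robust subspace recovery problem [JV26].

A reduction from satisfiability would cover all algorithms. But such a reduction has to produce inliers that look Gaussian inside a subspace, without knowing the subspace.

**This Work.** We give such a reduction. Under the randomized Exponential Time Hypothesis, it shows that the exponent in the general theorem of [IK22] cannot be lowered below $\alpha^{-2}$, up to logarithmic factors.

### 1.1 Our Results

We work in Huber's contamination model.

**Definition 1.1 (List-decoding with independent outliers).** The algorithm is given $\alpha$ and may draw independent samples from $P=\alpha D+(1-\alpha)B$, where $B$ is arbitrary. It outputs a list, which must contain a good estimate with probability at least $2/3$. Only its running time limits the number of samples and the length of the list.

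A sample of size $\gg 1/\alpha$ from this model is, with high probability, a $(1-\alpha/2)$-corruption in the strong contamination model of [IK22]. Our lower bounds therefore apply to that model too.

**Definition 1.2 ($t$-wise Gaussian).** A distribution $D$ on $\mathbb R^d$ is *$t$-wise Gaussian with covariance $\Sigma_*$* if every $t$ coordinates have the same joint law as under $\mathcal N(0,\Sigma_*)$.

Every polynomial of degree at most $t$ then has the same expectation under $D$ and under $\mathcal N(0,\Sigma_*)$. The certificates used by the algorithm of [IK22] (see Definition 4.1 there) involve moments of order $\alpha^{-O(1)}$. Hence $D$ has these certificates once $t\ge\alpha^{-a}$ for a suitable constant $a$.

**Main Result.** The randomized Exponential Time Hypothesis (rETH) asserts that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

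**Theorem 1.3.** *Assume rETH. There is a constant $c>0$ with the following property. Fix $\alpha\in(0,1/2)$ and an integer $t\ge1/\alpha$ such that*
$$L:=\frac{c}{\alpha^2\,\log^2(1/\alpha)\,\log^2 t}\ \ge\ 1 .$$
*Then no algorithm running in time $O(d^L)$ solves either of the following tasks for all $t$-wise Gaussian inliers.*

1. *Given that $\Sigma_*$ is the projection onto a hyperplane, output a list containing a matrix with the same kernel as $\Sigma_*$.*
2. *For any fixed integer $\Delta\ge1$, given that $\Sigma_*$ has condition number at most $(\Delta/\alpha)^2$, output a list containing $\hat\Sigma$ with $\Sigma_*/\Delta\preceq\hat\Sigma\preceq\Delta\Sigma_*$.*

Any multiplicative spectral approximation solves the first task. So does any estimate whose Gaussian is at total variation distance less than $1$ from $\mathcal N(0,\Sigma_*)$. The second task shows that the hardness does not depend on singularity. In both cases the hard covariances are rational, and the bit length of their entries does not depend on $d$.

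For $t=\alpha^{-a}$ with $a$ fixed, the theorem rules out time $f(\alpha)\cdot d^{\,o(\alpha^{-2}/\log^4(1/\alpha))}$ for every function $f$. It rules out time $f(\alpha)\cdot\mathrm{poly}(d)$ even for $t=\exp(\alpha^{-0.99})$.

**Certificates of every order.** Theorem 1.3 says nothing about moments of order above $t$, whereas some statements in [IK22] assume hypercontractivity at all orders. We can meet that assumption too if $\alpha$ is allowed to decrease with $d$.

**Theorem 1.4.** *Assume rETH. There is an absolute constant $C$ such that the following holds for every fixed integer $a\ge1$. No algorithm that takes $\alpha$ as input and runs in time*
$$\mathrm{poly}\Big(d^{\,\alpha^{-1/4}},\ 2^{\,\alpha^{-2}/\log^4(1/\alpha)}\Big)$$
*solves the first task of Theorem 1.3 for all inliers that are $\lceil\alpha^{-a}\rceil$-wise Gaussian and have $C$-certifiably hypercontractive quadratics at every order. The hard instances have $1/\alpha=(\log d)^{\Theta(1)}$.*

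In particular, these inliers are $O(1)$-subgaussian.

**Applications to Linear Regression and Subspace Recovery.** The exact algorithms in Corollaries 1.7 and 1.8 of [IK22] face the same limit.

**Corollary 1.5.** *Assume rETH, and let $\alpha,t,L$ be as in Theorem 1.3. Neither of the following noiseless problems can be list-decoded in time $O(d^L)$.*

1. *Linear regression to Euclidean error $1/3$, with $t$-wise Gaussian covariates whose unknown covariance lies between $\alpha^2I$ and $I$.*
2. *Recovery of a projection $\Pi$ to Frobenius error $\alpha^2$, with $t$-wise Gaussian inliers of covariance $\Pi$.*

**What we do not prove.** Our bounds concern the general theorem of [IK22], and do not cover its special case of fully Gaussian inliers. We also give no matching algorithm, so a gap remains between $\alpha^{-2}$ and the larger polynomial in [IK22].

### 1.2 Comparison with Related Work

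**Lower bounds for restricted algorithms.** For Gaussian inliers, the hidden-direction method gives SQ lower bounds [DKS17, DKPPS21, DKRS23] and sum-of-squares lower bounds [DKPP24]. The quadrature construction of [DKS17] matches $\Theta(m)$ Gaussian moments with an atom of mass $\Theta(m^{-1/2})$; see also [DIKM26]. Thus $\alpha^{-2}$ is the exponent that this method predicts. Theorem 1.3 establishes it up to logarithms for all algorithms, at the price of assuming rETH and using $t$-wise Gaussian inliers.

The fully polynomial algorithm of [DKLPP23] is consistent with our results. Its relative Frobenius guarantee allows it to miss a thin direction.

**Cryptographic reductions.** Continuous LWE gives hard Gaussian mixtures [BRST21, GVV22]. Their components are fully Gaussian. However, the assumptions are cryptographic, the components have positive width, and their number grows with the dimension. Our sampler borrows the underlying idea, which also appears in [AR05, MR07]: a short lattice vector makes a Gaussian on the dual lattice concentrate on parallel hyperplanes.

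**Worst-case reductions.** Hardt and Moitra [HM13] reduce small-set expansion to robust subspace recovery, with no analytic conditions on the inliers. Hopkins and Li [HL19] use small-set expansion to show that certifying moment bounds and resilience is hard. From a variant of that hypothesis they derive hardness of mean estimation for resilient distributions. In our instances the certificates exist. We know of no earlier published reduction from satisfiability to list-decodable covariance estimation with such inliers.

**Sparse vectors in codes and lattices.** Parameterized inapproximability of the minimum distance and shortest vector problems was proved in [BBE+21, BCGR23]. Running-time lower bounds for these and related problems appear in [Man20, LiLL24, GLZ26]. Those results are for constant gaps. Unique shortest vectors are studied in [KL26].

We need uniqueness, a large polynomial gap and a nearly linear exponent at the same time, so we give a direct construction. It uses the following known ideas:

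- vector-valued encodings, as in [GLRSW24];
- the vanishing test of [BS08];
- the near-transitivity of agreement between planes [RS97, BS06];
- the argument of Kalev and Ta-Shma [KT22] that multiplicity codes expand, of which Lemma 4.3 is an adaptation.

## 2 Technical Overview

**Sampling from an unknown hyperplane.** Suppose an integer matrix $M$ has a kernel vector $v\in\{0,1\}^d$ with $K$ ones. Choose $\theta$ uniformly from a torus of side $\ell$, and set $\varphi=M^\top\theta$. Then $\langle v,\varphi\rangle=0$ modulo $\ell$, and we did not need to know $v$ to arrange this.

Now lift each phase $\varphi_i$ to a real number $x_i$ using Gaussian weights. The sum $\langle v,x\rangle$ is a multiple of $\ell$ of typical size $\sqrt K$, so it equals zero with probability about $\ell/\sqrt K$. These samples supply the inliers. A small correction to the lift makes their low-dimensional marginals exactly Gaussian when $\ell\approx1/\sqrt{\log K}$.

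### 2.1 Key Bottleneck: Other Sparse Kernel Vectors

Every other sparse kernel vector creates a further dependence among the coordinates. To obtain $t$-wise Gaussian inliers, we need all kernel vectors with at most $W=K+t$ nonzero entries to be multiples of $v$. Here $W$ is a large power of $K$. To obtain an exponent close to $\alpha^{-2}\approx K$, we also need the search for $v$ to take time close to $d^K$.

The usual encodings split an assignment into $K$ overlapping *views*. They have one coordinate for each value of each view, and equations saying that overlapping views have equal marginals. The difficulty is that a signed combination of a few values of one view may cancel in all its marginals. Such a combination is a sparse kernel vector that has nothing to do with the formula.

### 2.2 Preventing Cancellation: Theorem 4.1

We encode the assignment as a trivariate polynomial. The view at a field element $p$ consists of the restrictions to the three planes $z_i=p$, *with multiplicity* $s\approx\log W$.

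Multiplicities prevent cancellation. Among any $W$ low-degree polynomials, a typical one is distinguished from all the others by its first $s$ Taylor coefficients at a typical point. A typical value in a sparse kernel vector therefore has a unique partner in most other views. Since any three views meet in a point, these partners agree with one another, and they glue to the encoding of a solution. Subtracting this encoding makes the vector sparser, and we repeat.

### 2.3 Combining the Two Steps: Theorem 1.3

For a formula of size $N$, each view holds $O(N/k)$ field elements, and $K=O(k\log^2W)$ views suffice. Thus $\log d=O((N/k)\log K)$, and rETH forces time $d^{\Omega(k/\log K)}$. Substituting $\alpha^{-2}\approx K\log K$ gives the theorem.

## 3 Preliminaries

Logarithms are natural unless a base is shown. We write $\|y\|_0$ for the number of nonzero entries of $y$, and $\gamma$ for the standard normal density. Facts 3.1, 3.3 and 3.4 are standard; Appendix A gives their derivations.

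### 3.1 Computational Model and Source Problem

As in [IK22], algorithms output rational numbers and read real inputs to any precision they choose, paying for the bits they read.

A *sparse system* is a set of Boolean constraints, each on one, two or three variables, in which every variable occurs in exactly three constraints.

**Fact 3.1.** *Under rETH there is $c_0>0$ such that no randomized $O(2^{c_0N})$-time algorithm finds, with probability at least $1/2$, the solution of every sparse system that has $N$ variables and exactly one solution.*

### 3.2 Analytic Properties

This subsection is needed only for Theorem 1.4. Throughout, $Q$ is a symmetric matrix of indeterminates.

**Definition 3.2.** A centered distribution $D$ with covariance $\Sigma_*$ has *$C$-certifiably hypercontractive quadratics at every order* if, for every even $h$, the polynomial
$$(Ch)^h\,\|\Sigma_*^{1/2}Q\Sigma_*^{1/2}\|_F^h-\mathbb E_{x\sim D}\langle xx^\top-\Sigma_*,Q\rangle^h$$
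is a sum of squares in $Q$.

For a $4$-wise Gaussian $D$, the squared Frobenius norm above is half the variance of $x^\top Qx$. So this agrees with the formulation in terms of the variance.

Call a random symmetric matrix $Z$ *tame* if $(Ch)^h\|Q\|_F^h-\mathbb E\langle Z,Q\rangle^h$ is a sum of squares for all even $h$, where $C$ is an absolute constant.

**Fact 3.3.**

1. *If $g$ is a centered Gaussian vector with covariance $\preceq O(1)\cdot I$, then $gg^\top-\mathbb E\,gg^\top$ is tame [KOTZ14, BK20].*
2. *Tameness is preserved by conditional expectations, by sums of $O(1)$ terms, and by linear maps that expand the Frobenius norm by a factor $O(1)$.*
3. *If $\mathbb E\|Z\|_F^h\le(O(h))^h$ for all even $h$, then $Z$ is tame.*

**Fact 3.4.** *Let $\xi$ be a centered real random variable. If $\xi$ has subgaussian norm $O(1)$, it can be coupled with a standard normal $g$ so that $\xi=\mathbb E[Cg\mid\xi]$. If $\xi$ has subexponential norm $O(1)$, it can be coupled with independent standard normals $g,g'$ so that $\xi=\mathbb E[Cgg'\mid\xi]$. Here $C$ depends only on the norm bound.*

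## 4 A Lattice with a Unique Sparse Vector

In this section we construct the matrix $M$.

**Theorem 4.1.** *Let $k\ge1$ and $W\ge2$ be integers, and set $s=\lceil\log_2W\rceil+1$ and $K=1600ks^2$. Let $\Psi$ be a sparse system on $N\ge14(ks)^6$ variables, and set*
$$d=(2K)^{1+\lceil720N/k\rceil}.$$
*In expected time $\mathrm{poly}(d)$ one can construct a $\{0,\pm1\}$-matrix $M$ with $d$ columns and the following properties.*

1. *Each solution $\sigma$ of $\Psi$ has an associated vector $v_\sigma\in\{0,1\}^d$ with $K$ ones and $Mv_\sigma=0$. From $v_\sigma$ one can compute $\sigma$ in time $\mathrm{poly}(d)$.*
2. *Every $y\in\mathbb Z^d$ with $My=0$ and $\|y\|_0\le W$ is an integer combination of the vectors $v_\sigma$.*

### 4.1 Construction

Set $\kappa=ks$ and $n=4\kappa$, so that $K=400sn$. Choose a prime $q\in[K,2K]$, and sets $H,E\subseteq\mathbb F_q$ with $|H|=\kappa$ and $|E|=K$.

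**Layout.** Give each constraint an independent uniform color in $H$. Order the three constraints of each variable, and place the variable in the *cell* of $H^3$ given by their colors.

The load of a cell has mean $N/\kappa^3$. Its variance is at most $7N/\kappa^3$, because a variable shares constraints with at most six others. By Chebyshev's inequality and a union bound, with probability at least $1-7\kappa^6/N\ge1/2$ all loads are at most
$$m:=\lceil2N/\kappa^3\rceil\le3N/\kappa^3 .$$
Repeat until this happens. Give every cell $m$ *slots*, and put its variables in distinct slots.

**Polynomials.** Let $\mathcal R$ be the space of pairs $F=(A,G)$ such that

- $A\in\mathbb F_q[z_1,z_2,z_3]^m$ has degree less than $\kappa$ in each variable, and
- $G\in\mathbb F_q[z_1,z_2,z_3]^{4m}$ has degree less than $3\kappa$ in $z_1$, and less than $\kappa$ in $z_2$ and in $z_3$.

The values of $A$ on $H^3$ assign a field element to every slot. Each such assignment comes from exactly one $A$. Define two vectors of univariate polynomials,
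$$\vec A(z)=\big(A(z,b,b'),\,A(b,z,b'),\,A(b,b',z)\big)_{b,b'\in H},\qquad \vec G(z)=\big(G(z,b,b')\big)_{b,b'\in H}.$$
The map $G\mapsto\vec G$ is a bijection onto the vectors of $4\kappa^2m$ polynomials of degree less than $3\kappa$.

For $u\in H$, the vector $\vec A(u)$ contains the value of every variable that occurs in a constraint of color $u$. Let $\Phi_u$ be the following list of polynomials of degree at most three in the entries of this vector.

- For each slot in a cell $(u,b,b')$, with value $\xi$: the polynomial $\xi^2-\xi$ if the slot is occupied, and $\xi$ if it is empty.
- For each constraint of color $u$: the multilinear polynomial that indicates its violation.

There are $\kappa^2m$ polynomials of the first kind. There are at most $3\kappa^2m$ of the second, since each constraint of color $u$ is identified by a position $i\in\{1,2,3\}$ and a slot in a cell whose $i$th coordinate is $u$. Pad the list with zeros to length $4\kappa^2m$.

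Let $\lambda_u$ be the Lagrange basis polynomials on $H$, and consider the identity
$$\sum_{u\in H}\lambda_u(z)\,\Phi_u\big(\vec A(z)\big)=\vec G(z)\prod_{u\in H}(z-u). \tag{4.1}$$
Both sides have degree less than $n$.

**Lemma 4.2 (Encoding).** *The elements of $\mathcal R$ that satisfy (4.1) are in bijection with the solutions of $\Psi$.*

*Proof.* The left side vanishes on $H$ exactly when $\Phi_u(\vec A(u))=0$ for all $u\in H$. This says that the empty slots hold zero and the occupied slots hold a solution. In that case exactly one $\vec G$ satisfies (4.1), and its degree is less than $3\kappa$. ∎

**Restrictions.** For $p\in E$, let $I_{i,p}$ be the ideal generated by $(z_i-p)^s$. For $T\subseteq E$ with $1\le|T|\le3$, define
$$F|_T=\Big(F\bmod\textstyle\sum_{p\in T}I_{\iota(p),p}\Big)_\iota,$$
where $\iota$ ranges over the injections from $T$ to $\{1,2,3\}$.

If $T\subseteq T'$, then $f=F|_T$ determines $F|_{T'}$, which we also write as $f|_{T'}$. In particular, $F|_{\{p,p'\}}$ is a tuple of polynomials of degree less than $n$, each in its one remaining variable $z$. The restriction $F|_{\{p,p',p''\}}$ is the residue of this tuple modulo $(z-p'')^s$.

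The restriction $F|_{\{p\}}$ determines $\vec A$ and $\vec G$ modulo $(z-p)^s$. A *label at $p$* is a restriction $F|_{\{p\}}$, with $F\in\mathcal R$, for which (4.1) holds modulo $(z-p)^s$. Labels at distinct points $p,p'$ *agree* if they have the same restriction to $\{p,p'\}$.

**The linear system.** There is one unknown $y_{p,f}$ for each $p\in E$ and each label $f$ at $p$. For every pair $p\ne p'$ and every value $\omega$ that occurs, we impose the following equation over the integers:
$$\sum_{f:\ f|_{\{p,p'\}}=\omega}y_{p,f}\;=\sum_{f':\ f'|_{\{p,p'\}}=\omega}y_{p',f'}. \tag{4.2}$$

The restrictions $F|_{\{p\}}$ form a vector space of dimension at most $3\cdot5m\cdot sn^2\le720N/k$. So there are at most $Kq^{720N/k}\le d$ unknowns, and they can be listed in time $\mathrm{poly}(d)$. Pad to exactly $d$ unknowns, with equations forcing the new ones to be zero. This defines $M$.

For a solution $\sigma$ with encoding $F$, let $v_\sigma$ be the indicator of the $K$ pairs $(p,F|_{\{p\}})$. It satisfies (4.2), and Chinese remaindering recovers $F$ from it. This proves the first part of Theorem 4.1.

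### 4.2 Isolation

We first show that a small set of polynomials has few collisions modulo $(z-p)^s$. The argument follows [KT22].

**Lemma 4.3 (Isolation).** *Let $X$ be a set of at most $W$ univariate polynomials of degree less than $n$, with coefficients in a finite-dimensional $\mathbb F_q$-vector space. There are sets $B(f)\subseteq\mathbb F_q$ for $f\in X$, each of size at most $2sn$, with the following property. If $f,g\in X$ are distinct and $f\equiv g\pmod{(z-p)^s}$, then $p\in B(f)\cup B(g)$.*

*Proof.* Identify the coefficient space, $\mathbb F_q$-linearly, with an extension field $\mathbb L$. Consider the polynomials $R(z,Y_0,\dots,Y_{s-1})$ over $\mathbb L$ that are multilinear in $Y$ and have degree less than $sn$ in $z$. They form a space of dimension $sn2^s\ge2snW$.

Write $R[f]=R(z,f,f',\dots,f^{(s-1)})$. This polynomial has fewer than $2sn$ coefficients. Hence some nonzero $R_0$ satisfies $R_0[f]=0$ for all $f\in X$.

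Define $R_1,R_2,\dots$ as follows. If $Y_j$ is the variable of largest index in $R_i$, write
$$R_i=R_{i+1}Y_j+U_i,$$
where $R_{i+1}\neq0$ and $U_i$ involve only $z,Y_0,\dots,Y_{j-1}$. The sequence ends with a nonzero polynomial in $z$ alone. Let $i(f)\ge1$ be the least index with $R_{i(f)}[f]\ne0$, and let $B(f)$ be the set of roots of this polynomial in $\mathbb F_q$.

Suppose that $f\ne g$, that $f\equiv g\pmod{(z-p)^s}$, and that $p\notin B(f)\cup B(g)$. Then $i(f)$ is the least $i$ with $R_i[f](p)\ne0$, and likewise for $g$. Since $R_i[f](p)=R_i[g](p)$ for every $i$, we get $i(f)=i(g)$. Call this index $i+1$. With $j$ as in the definition of $R_{i+1}$,
$$0=R_i[f]-R_i[g]=R_{i+1}[f]\,(f-g)^{(j)}+\big(R_{i+1}[f]-R_{i+1}[g]\big)g^{(j)}+\big(U_i[f]-U_i[g]\big).$$

Let $f-g$ vanish to order exactly $r$ at $p$, so that $j<s\le r<n<q$. The first term on the right vanishes to order exactly $r-j$. The other two vanish to order at least $r-j+1$, because $R_{i+1}$ and $U_i$ involve only derivatives of order less than $j$. This is a contradiction. ∎

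Now fix a nonzero integer vector $y$ with $My=0$ and $\|y\|_0\le W$. Let $X_p=\{f:y_{p,f}\ne0\}$. By (4.2), for $|T|\in\{2,3\}$ the marginal
$$y_T(\omega)=\sum_{f\in X_p:\ f|_T=\omega}y_{p,f}$$
is the same for all $p\in T$.

A *flag* is a triple $(p,f,T)$ with $f\in X_p$, $p\in T\subseteq E$ and $|T|=3$.

- The flag is *isolated* if no other member of $X_p$ restricts to $f|_T$.
- The flag is *perfect* if, for each $p'\in T$, exactly one member of $X_{p'}$ restricts to $f|_T$.

**Lemma 4.4 (Most flags are perfect).** *At most $K^2\|y\|_0/50$ flags are not perfect.*

*Proof.* Fix $p$. A label at $p$ consists of three residues, each a polynomial in its two remaining variables. Naming these variables $z'$ and $z''$ in each residue, we regard the label as one vector-valued polynomial $f(z',z'')$.

Apply Lemma 4.3 to $X_p$ in the variable $z'$, obtaining sets $B(f)$. For each $p'$, apply it again in the variable $z''$ to the set of residues $f_{p'}=f\bmod(z'-p')^s$, obtaining sets $B_{p'}(f_{p'})$. Call $f$ *bad* for $(p',p'')$ if $p'\in B(f)$ or $p''\in B_{p'}(f_{p'})$. Each $f$ is bad for at most $4snK$ ordered pairs in $E^2$.

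Let $p,p',p''$ be distinct. Suppose $f,g\in X_p$ are not bad for $(p',p'')$ and have the same restriction to $\{p,p',p''\}$. The second application gives $f_{p'}=g_{p'}$, and the first then gives $f=g$. So in any class of two or more labels with a common restriction, at least half are bad for $(p',p'')$.

Each triple containing $p$ arises from two ordered pairs. Summing over $p$, the number of non-isolated flags is at most
$$\tfrac12\cdot2\cdot4snK\,\|y\|_0=K^2\|y\|_0/100 .$$

Next let $(p,f,T)$ be isolated but not perfect, and put $\omega=f|_T$. Then $y_T(\omega)=y_{p,f}\ne0$. So each of the three sets $X_{p'}$, $p'\in T$, has a member restricting to $\omega$, and one of them has at least two. The pair $(T,\omega)$ thus has at least two non-isolated flags and at most two isolated ones. Hence the isolated imperfect flags are no more numerous than the non-isolated flags. ∎

**Lemma 4.5 (Partners).** *Let $(f_p)_{p\in T}$ be the three labels of a perfect flag. For distinct $p,p'\in T$, the label $f_{p'}$ is the only member of $X_{p'}$ that agrees with $f_p$. Moreover, $y_{p,f_p}=y_{p',f_{p'}}$.*

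*Proof.* The restriction to $\{p,p'\}$ determines the restriction to $T$. So $f_p$ is the only member of $X_p$ that restricts to $\omega=f_p|_{\{p,p'\}}$, and $y_{\{p,p'\}}(\omega)=y_{p,f_p}\ne0$.

Some member of $X_{p'}$ therefore restricts to $\omega$. Any such member restricts to $f_p|_T$, and so equals $f_{p'}$. Computing $y_{\{p,p'\}}(\omega)$ at $p'$ gives the last claim. ∎

### 4.3 Gluing

We repeatedly use the following observation: a polynomial of degree less than $n=4ks$ that is divisible by $(z-p)^s$ for $4k$ distinct points $p$ is zero.

**Lemma 4.6 (Gluing).** *Let $E'\subseteq E$ have at least $4k$ points, and let $(g_p)_{p\in E'}$ be labels that agree pairwise. Then the encoding $F$ of some solution satisfies $F|_{\{p\}}=g_p$ for all $p\in E'$.*

*Proof.* Let $g_p^i$ be the component of $g_p$ that is a residue modulo $I_{i,p}$. For $i\ne j$ and all $p,p'\in E'$,
$$g_p^i\equiv g_{p'}^j\pmod{I_{i,p}+I_{j,p'}} .$$
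For $p\ne p'$ this is agreement. For $p=p'$ it holds because $g_p$ is a restriction of an element of $\mathcal R$.

Fix $E_0\subseteq E'$ of size $4k$. Chinese remaindering in $z_1$ gives an $F$ of $z_1$-degree less than $n$ with $F\equiv g_p^1\pmod{I_{1,p}}$ for all $p\in E_0$. This $F$ obeys the degree bounds of $\mathcal R$ in $z_2$ and $z_3$. We now apply the observation three times.

1. Let $p'\in E'$ and $j\in\{2,3\}$. The residue of $F-g_{p'}^j$ modulo $I_{j,p'}$ is divisible by $(z_1-p)^s$ for all $p\in E_0$, so it is zero.
2. Let $p\in E'$. By the first step, the residue of $F-g_p^1$ modulo $I_{1,p}$ is divisible by $(z_2-p')^s$ for all $p'\in E_0$, so it is zero.
3. In any component of $F$, take the coefficient of a power of $z_1$ that $\mathcal R$ does not allow. By the first step it is divisible by $(z_2-p')^s$ for all $p'\in E_0$, so it is zero.

Thus $F\in\mathcal R$, and $F|_{\{p\}}=g_p$ for all $p\in E'$. Since each $g_p$ is a label, (4.1) holds modulo $(z-p)^s$ at $4k$ points, and hence holds identically. Lemma 4.2 finishes the proof. ∎

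**Putting Things Together.**

*Proof of Theorem 4.1.* It remains to prove the second part, which we do by induction on $\|y\|_0$. Let $y\ne0$. By Lemma 4.4, some pair $(p_0,f_0)$ in the support of $y$ lies in at most $K^2/50$ imperfect flags.

Form a graph on $E\setminus\{p_0\}$ by joining $p$ and $p'$ when the flag $(p_0,f_0,\{p_0,p,p'\})$ is perfect. At most $K^2/50$ edges are missing. By Lemma 4.5, for each vertex $p$ that has a neighbor there is a unique $g_p\in X_p$ agreeing with $f_0$, and $y_{p,g_p}=y_{p_0,f_0}$. By the same lemma, $g_p$ and $g_{p'}$ agree whenever $p$ and $p'$ are adjacent.

At most $2(K^2/50)/(K/4)=0.16K$ vertices miss more than $K/4$ edges. Let $E'$ consist of the remaining vertices together with $p_0$, and put $g_{p_0}=f_0$. Then $|E'|\ge0.84K$.

Any two points $p,p'\in E'\setminus\{p_0\}$ have at least $K/2-3\ge4k$ common neighbors $p''$. For each of these, both $g_p$ and $g_{p'}$ agree with $g_{p''}$, so they have the same restriction to $\{p,p',p''\}$. Their restrictions to $\{p,p'\}$ are therefore congruent modulo $(z-p'')^s$ at $4k$ points, and hence equal. So the labels $(g_p)_{p\in E'}$ agree pairwise.

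By Lemma 4.6, these labels lie in the support of some $v_\sigma$. Subtracting $y_{p_0,f_0}v_\sigma$ from $y$ removes at least $0.84K$ nonzero entries and creates at most $0.16K$. The result is a sparser kernel vector, to which the induction hypothesis applies. ∎

## 5 From a Sparse Vector to Gaussian Marginals

In this section we turn $M$ into a list-decoding instance.

**Theorem 5.1.** *Let $M$ be an integer matrix with $d$ columns, and let $v\in\{0,1\}^d$ be a kernel vector with $K\ge3$ ones. Suppose that every integer kernel vector with at most $K+t$ nonzero entries is a multiple of $v$, where $t\ge2$. Let $0<\ell\le(\log K)^{-1/2}$ and $0<\alpha\le\ell/(4\sqrt K)$.*

*Then the output law of Algorithm 5.2 can be written as $\alpha D+(1-\alpha)B$, where $D$ is $t$-wise Gaussian with covariance*
$$\Pi=I-vv^\top/K .$$
*If $\ell=(\log d)^{-1/2}$ and $d$ is sufficiently large, then $D$ also has $O(1)$-certifiably hypercontractive quadratics at every order.*

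### 5.1 Algorithm

By Poisson summation,
$$\Theta(x):=\ell\sum_{j\in\mathbb Z}\gamma(x+j\ell)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/\ell^2}\cos(2\pi jx/\ell).$$
Set $\nu=3e^{-2\pi^2/\ell^2}$. Then $|\Theta-1|\le\nu\le1/(8K)$. Integrating one period at a time shows that $\int\gamma/\Theta=1$. Therefore
$$\rho=\frac{\gamma}{\nu}\Big(1-\frac{1-\nu}{\Theta}\Big)$$
is a probability density, and $\rho\le2\gamma$.

> **Algorithm 5.2 (Sampler).**
>
> **Given:** $M$ and $\ell$.
>
> **Output:** A point $x\in\mathbb R^d$.
>
> **Operation:**
> 1. Draw $\theta$ with one independent uniform entry in $\mathbb R/\ell\mathbb Z$ for each row of $M$. Set $\varphi=M^\top\theta$.
> 2. Independently for each $i$, take one of two branches.
>    - With probability $1-\nu$, draw $x_i$ from the coset $\varphi_i+\ell\mathbb Z$, giving the point $x$ mass $\ell\gamma(x)/\Theta(x)$.
>    - With probability $\nu$, draw $x_i$ from $\rho$.

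If $\varphi_i$ is uniform, then $x_i$ has density $(1-\nu)\gamma/\Theta+\nu\rho=\gamma$. This is the purpose of the second branch.

### 5.2 Analysis

Let $S$ be the support of $v$, and let $P$ be the law of the output.

**Lemma 5.3 (Coordinates outside $S$).** *Let $J$ be a set of at most $t$ coordinates outside $S$. Under $P$, the vector $x_J$ is standard Gaussian and independent of $x_S$. The phases $\varphi_S$ are uniform subject to having sum zero.*

*Proof.* For $w\in\mathbb Z^d$, the expectation of $\exp(2\pi i\langle w,\varphi\rangle/\ell)$ is $1$ if $Mw=0$, and $0$ otherwise. If $w$ is supported on $S\cup J$, then $Mw=0$ exactly when $w\in\mathbb Zv$.

These Fourier coefficients determine the law of $\varphi_{S\cup J}$. The vector $\varphi_J$ is uniform and independent of $\varphi_S$, and $\varphi_S$ is uniform subject to having sum zero. The second step of the algorithm treats the coordinates independently and maps a uniform phase to a standard normal. ∎

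**Lemma 5.4 (Coordinates in $S$).** *As a measure, the law of $x_S$ is at least $\alpha\cdot\mathcal N(0,I_K-\mathbf 1\mathbf 1^\top/K)$.*

*Proof.* Say $S=\{1,\dots,K\}$, and condition on all these coordinates taking the first branch. Then $x_1,\dots,x_{K-1}$ are independent with density $\gamma/\Theta$, and $\varphi_K$ is minus their sum modulo $\ell$. Given these values, the last coordinate equals $x_K=-(x_1+\dots+x_{K-1})$ with probability $\ell\gamma(x_K)/\Theta(x_K)$.

Parametrize the hyperplane $\sum_ix_i=0$ by its first $K-1$ coordinates. The unconditional law of $x_S$ dominates the measure on this hyperplane with density
$$\ell\,(1-\nu)^K\prod_{i\le K}\frac{\gamma(x_i)}{\Theta(x_i)}\ \ge\ \ell\,(1-2\nu)^K\prod_{i\le K}\gamma(x_i)\ \ge\ \frac{3\ell}{4}\prod_{i\le K}\gamma(x_i).$$

The last product integrates to $(2\pi K)^{-1/2}$, which is the density of $\mathcal N(0,K)$ at zero. Once normalized, it is the law of a standard Gaussian vector conditioned on having sum zero, namely $\mathcal N(0,I_K-\mathbf 1\mathbf 1^\top/K)$. Finally, $3\ell/(4\sqrt{2\pi K})\ge\ell/(4\sqrt K)\ge\alpha$. ∎

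*Proof of Theorem 5.1, first claim.* By Lemma 5.4 and the Radon–Nikodym theorem, there is a function $r(x_S)\in[0,1]$ such that weighting the law of $x_S$ by $r$ gives exactly $\alpha\cdot\mathcal N(0,I_K-\mathbf 1\mathbf 1^\top/K)$. Define
$$D=\frac{r}{\alpha}\cdot P,\qquad B=\frac{1-r}{1-\alpha}\cdot P .$$
The weight depends only on $x_S$. So by Lemma 5.3, any $t$ coordinates outside $S$ remain standard Gaussian and independent of $x_S$ under $D$. Hence $D$ agrees with $\mathcal N(0,\Pi)$ on $S$ together with any $t$ further coordinates. ∎

### 5.3 Certificates of Every Order

*Proof of Theorem 5.1, second claim.* Now $\nu=3d^{-2\pi^2}$. Given $\varphi_i$, the moment generating function of $x_i$ is
$$(1-\nu)\,e^{\lambda^2/2}\,\frac{\Theta(\varphi_i-\lambda)}{\Theta(\varphi_i)}+\nu\int e^{\lambda x}\rho(x)\,dx\ \le\ 2e^{\lambda^2/2}.$$
So $x_i$ is conditionally $O(1)$-subgaussian. Differentiate at $\lambda=0$ and use $|\Theta'|,|\Theta''|=O(\nu/\ell^2)$. This shows that the conditional mean $\mu_i$ and variance $\sigma_i^2$ satisfy $|\mu_i|\le d^{-2}$ and $|\sigma_i^2-1|\le d^{-2}$.

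Let $x\sim D$, and let $\mathcal F$ be generated by $\varphi$ and $x_S$. Weighting by $r(x_S)$ does not change conditional laws given $\mathcal F$. So, given $\mathcal F$, the coordinates outside $S$ are independent, with the laws just described.

Write $x=x^S+\mu+\xi$. Here $x^S$ is $x_S$ padded with zeros, and $\mu$ and $\xi$ are the conditional mean and the centered part of the other coordinates. Put $w=x^S+\xi$. Let $\mathcal O$ be the map that sets to zero the diagonal entries indexed outside $S$. Then $xx^\top-\Pi=Z_1+Z_2+Z_3$, where
$$Z_1=\mathcal O(ww^\top-\Pi),\qquad Z_2=\mathrm{diag}(\xi_i^2-\sigma_i^2)_{i\notin S},\qquad Z_3=xx^\top-ww^\top+\mathrm{diag}(\sigma_i^2-1)_{i\notin S}.$$
We use Fact 3.3 to show that each term is tame.

*The term $Z_1$.* Given $\mathcal F$, couple each $\xi_i$ independently with a standard normal $g_i$ as in Fact 3.4. The vector $g$ is then standard Gaussian and independent of $\mathcal F$. Since $x_S$ is Gaussian under $D$, the vector $\tilde w=x^S+Cg$ is Gaussian with covariance $\preceq O(1)\cdot I$. Conditional independence of the coordinates gives
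$$Z_1=\mathbb E\big[\,\mathcal O(\tilde w\tilde w^\top-\mathbb E\,\tilde w\tilde w^\top)\ \big|\ \mathcal F,\xi\,\big],$$
which is tame.

*The term $Z_2$.* By the second part of Fact 3.4, $Z_2$ is a conditional expectation of $\mathrm{diag}(Cg_ig_i')_{i\notin S}$. This matrix is a bounded linear image of the centered outer product of the Gaussian vector $(g,g')$, so it is tame.

*The term $Z_3$.* We have $\|Z_3\|_F=O((1+\|w\|_2)/d)$. By Jensen's inequality, $\mathbb E\|w\|_2^h\le\mathbb E\|\tilde w\|_2^h\le(O(hd))^{h/2}$. So $Z_3$ is tame.

Thus $xx^\top-\Pi$ is tame. Since $x=\Pi x$ almost surely, substituting $\Pi Q\Pi$ for $Q$ gives the certificate of Definition 3.2. ∎

**Numerical precision.** An algorithm that runs in time $\tau$ reads at most $\tau$ samples, to at most $\tau$ bits. The sampler needs only uniform random variables, rapidly convergent series and rejection sampling against $2\gamma$. Each output coordinate is standard normal under $P$, so it is unlikely to lie very close to a rounding boundary. Working with $\mathrm{poly}(\tau,d)$ bits therefore reproduces the algorithm's input within total variation distance $0.01$. For the matrices of Theorem 4.1 this takes time $\mathrm{poly}(\tau,d)$.

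## 6 Proofs of the Main Theorems

*Proof of Theorem 1.3.* Set $W=2t^2$ and $s=\lceil\log_2W\rceil+1=O(\log t)$. Let
$$k=\Big\lfloor\frac1{51200\,\alpha^2s^2\log(1/\alpha)}\Big\rfloor,\qquad K=1600ks^2,\qquad \ell=(\log K)^{-1/2}.$$
If $c$ is small enough, then $L\ge1$ implies $k\ge1$ and $k=\Omega(L\log(1/\alpha)/c)$.

We have $K\le1/(32\alpha^2\log(1/\alpha))\le\alpha^{-2}$. It follows that $K+t\le W$ and that $16K\log K\le\alpha^{-2}$. The second inequality says that $\alpha\le\ell/(4\sqrt K)$.

Let $\Psi$ be a sparse system with $N$ variables and a unique solution $\sigma$, where $N$ is large. Theorem 4.1 gives a matrix $M$ for which $v=v_\sigma$ satisfies the hypothesis of Theorem 5.1, and
$$\log d=O\big((N/k)\log K\big)=O(cN/L).$$
Suppose that an algorithm solves one of the two tasks in time $O(d^L)$.

*First task.* Run the algorithm on samples from Algorithm 5.2. By Theorem 5.1 this is a valid input with $\Sigma_*=\Pi$. A good candidate has kernel $\mathbb Rv$, and so reveals $v$.

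*Second task.* Let $\eta^2=1/(64\Delta^2K)$, and add independent $\mathcal N(0,\eta^2I)$ noise to each sample. The inliers are now $t$-wise Gaussian with covariance $\Sigma_*=\Pi+\eta^2I$. Its condition number is $1+64\Delta^2K\le(\Delta/\alpha)^2$, because $\log K>7$.

Let $\hat\Sigma$ be a good candidate. Compute a unit vector $w$ with $w^\top\hat\Sigma w\le2\lambda_{\min}(\hat\Sigma)$. Then
$$\|\Pi w\|_2^2\le w^\top\Sigma_*w\le2\Delta\,\lambda_{\min}(\hat\Sigma)\le2\Delta^2\eta^2=\frac1{32K}.$$
So $|w_i|>1/(2\sqrt K)$ holds exactly for $i\in S$, and again we obtain $v$.

In both cases we decode every candidate in the list and test the resulting assignment against $\Psi$. This finds $\sigma$ with probability at least $1/2$, in time $d^{O(L)}=2^{O(cN)}$. The constants hidden in the exponent are absolute. For small enough $c$, this contradicts Fact 3.1. ∎

*Proof of Theorem 1.4.* Given $\Psi$ as above, take $k=\lceil N^{1/7}\rceil$, $t=N^a$ and $W=2t$. Then $s=\Theta(\log N)$. For large $N$ we have $N\ge14(ks)^6$ and $K+t\le W$. Theorem 4.1 gives $\log d=\Theta(N^{6/7}\log N)$.

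Put $\ell=(\log d)^{-1/2}$ and $\alpha=1/\lceil4\sqrt{K\log d}\,\rceil$. Then $\alpha^{-2}=\Theta(N\log^3N)$, and so $t\ge\alpha^{-a}$ for large $N$. By Theorem 5.1, the inliers satisfy both hypotheses of Theorem 1.4.

The logarithm of the assumed running time is
$$O\Big(\alpha^{-1/4}\log d+\frac{\alpha^{-2}}{\log^4(1/\alpha)}\Big)=N^{55/56}(\log N)^{O(1)}+O\Big(\frac N{\log N}\Big)=o(N).$$
Decoding as in the first task contradicts Fact 3.1. ∎

## 7 Applications

Both parts of Corollary 1.5 use the instance with $\Sigma_*=\Pi$ from the proof of Theorem 1.3. In each case it suffices to recover $v$.

### 7.1 Linear Regression

For each coordinate $i$, run the regression algorithm on the examples $(x_{-i},-x_i)$, where $x_{-i}$ is $x$ with coordinate $i$ removed.

If $i\in S$, the inliers satisfy $-x_i=\langle x_{-i},v_{-i}\rangle$ exactly. Their covariates are $t$-wise Gaussian with covariance $I-v_{-i}v_{-i}^\top/K$, whose eigenvalues are $1$ and $1/K\ge\alpha^2$. Rounding a candidate that lies within distance $1/3$ of $v_{-i}$ recovers $v$. Trying all $i$ costs a factor $d$, which the bound $d^{O(L)}$ absorbs. ∎

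### 7.2 Subspace Recovery

The diagonal entry $\Pi_{ii}$ equals $1-1/K$ for $i\in S$, and $1$ otherwise. Since $\alpha^2<1/(2K)$, a candidate within Frobenius distance $\alpha^2$ of $\Pi$ determines $S$. ∎

## A Deferred Proofs

*Proof of Fact 3.1.* By [CIKP08], rETH implies that for some $\delta>0$, satisfiability of 3-CNFs with $N_0$ variables and at most one solution cannot be decided in randomized time $O(2^{\delta N_0})$.

The sparsification lemma [IPZ01] writes such a formula, in time $2^{\delta N_0/2}\,\mathrm{poly}(N_0)$, as a disjunction of at most $2^{\delta N_0/2}$ 3-CNFs on the same variables. Each has $O(N_0)$ clauses. If the formula is satisfiable, one of them has exactly one solution.

In each of these 3-CNFs, write every clause twice. Replace each variable by one copy per occurrence, and join the copies by a cycle of equality constraints. The result is a sparse system with $O(N_0)$ variables, and a unique solution remains unique. If Fact 3.1 failed for every $c_0$, solving all these systems and checking the answers would contradict the bound of [CIKP08]. ∎

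*Proof of Fact 3.3, parts 2 and 3.* Nonnegative binary forms are sums of squares, and the sums of squares of a given degree form a closed convex cone.

For conditional expectations, use the nonnegative form $a^h-b^h-hb^{h-1}(a-b)$. Take $a=\langle Z,Q\rangle$ and let $b$ be its conditional expectation. The last term then has mean zero. For sums, use the form $2^{h-1}(a^h+b^h)-(a+b)^h$.

If $A$ and $B-A$ are positive semidefinite quadratic forms, then $B^{h/2}-A^{h/2}$ is a sum of squares. For a linear map $\mathcal L$, apply this to $\|\mathcal L^*Q\|_F^2\le O(1)\|Q\|_F^2$. For part 3, apply it to $\langle Z,Q\rangle^2\le\|Z\|_F^2\|Q\|_F^2$. ∎

*Proof of Fact 3.4.* Write $X\prec Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. By Strassen's theorem [Str65], $X\prec Y$ implies that there is a coupling with $X=\mathbb E[Y\mid X]$.

Let $Y$ be $g$ in the first case and $gg'$ in the second. Let $\xi'$ be an independent copy of $\xi$, and let $\epsilon$ be an independent uniform sign. The tail assumption implies that $|\xi-\xi'|$ is stochastically dominated by $C'(1+|Y|)$ for a constant $C'$. Hence
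$$\xi\ \prec\ \epsilon|\xi-\xi'|\ \prec\ C'(\epsilon+\epsilon|Y|).$$
By Jensen's inequality, $\epsilon\prec\epsilon|Y|/\mathbb E|Y|$. Also, $\epsilon|Y|$ has the law of $Y$. Convexity now gives $\xi\prec CY$ for a constant $C$. ∎
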